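\documentclass[abstract=on]{scrartcl}
\setkomafont{sectioning}{\normalfont\normalcolor\bfseries}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\setenumerate{label=(\roman*)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\hx}{\widehat{\mathbf{x}}}
\newcommand{\hb}{\widehat{\mathbf{b}}}
\newcommand{\Ct}{\mathbf{C}^{\mathrm{II}}}
\newcommand{\Cd}{\mathbf{C}^{\mathrm{III}}}
\newcommand{\Cf}{\mathbf{C}^{\mathrm{IV}}}
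\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Complexity of the Stable Sparse Inverse DCT-II in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an $m$-sparse array of size $N\times\dots\times N$ from entries of its
$d$-dimensional orthogonal discrete cosine transform of type II, given a uniform bound on the noise
in each entry. For fixed $N=2^J\geq4$ we determine, up to factors polynomial in $m$ and $d$, the
number of samples and the runtime required by a randomized algorithm that amplifies the noise by at
most $\kappa\geq3$. Both are given by
\[
 \Bigl(1+\frac{d}{\log_2(m\kappa)}\Bigr)^{\log_2m}.
\]
Thus, in contrast to the sparse FFT, no algorithm has both polynomial cost and polynomial noise
amplification, while the factor $2^d$ caused by a reduction to the FFT can be avoided. Under a
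non-cancellation condition, which holds for all nonnegative arrays, both can be made polynomial.
We also show that for the Kronecker powers of any fixed real orthogonal matrix the cost of sparse
recovery with polynomial amplification is polynomial, quasi-polynomial or exponential, according to
whether all, some or none of its rows have entries of constant modulus.
\end{abstract}
\textbf{Keywords.}\quad discrete cosine transform, sublinear sparse DCT, high dimensions, numerical
stability, sampling complexity
\newline
\textbf{AMS Subject Classification.}\quad 65T50, 65Y20, 68Q17, 94A20.

\section{Introduction}
In one dimension the sparse discrete cosine transform (DCT) is not substantially harder than the
sparse FFT. Reflecting an $m$-sparse vector gives a $2m$-sparse vector whose DFT can be read off from
the DCT-II of the original one, so methods such as \cite{hikp} apply. Bittens and Plonka avoided the
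overhead of this detour for vectors with short support, first by an FFT adapted to the reflection
\cite{bp1}, and then by an algorithm in real arithmetic that works with the cosine matrices
directly \cite{bp2}. Both methods need a non-cancellation condition. In \cite{bp2} it only excludes
supports of even length whose first and last entry sum to zero.

In $d$ dimensions the reflection has to be carried out in every variable, and the sparsity grows to
$2^dm$. Sparse FFT algorithms whose cost is polynomial in $m$ and $d$ are available, see
\cite{km,kvz,civ,cl}. For the cosine basis, however, the general recovery guarantees depend on the
largest value of a normalized basis function, which is exponential in $d$. Without a restriction on
the number of interacting variables, the compressed sensing bound in \cite[Theorem 2.12]{juv}
contains a factor of up to $2^d$, and the bound for the sublinear-time method in
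\cite[Theorem 1]{civ} a factor of up to $4^d$. See \cite{kpt} for related dimension-incremental
methods. It is therefore natural to ask whether a direct sparse DCT can be as fast and as stable as
the sparse FFT in high dimensions.

In this paper we show that it cannot, and we determine what is possible instead. Let $N=2^J\geq4$ be
the side length, let $m\geq2$, and set
\begin{equation}\label{eq:D}
 D_\kappa\coloneqq\Bigl(1+\frac{d}{\log_2(m\kappa)}\Bigr)^{\log_2m}.
\end{equation}
We prove that every sparse inverse DCT-II which amplifies entrywise bounded noise by at most $\kappa$
reads at least $D_\kappa/(6dm^6)$ samples, even if it is adaptive and randomized. Conversely, for fixed
$N$ and every $\kappa\geq3$ we give such an algorithm in real arithmetic with runtime
$(md)^{\OO(1)}D_\kappa$. For $m=d$ and constant $\kappa$, for instance, the complexity is
$d^{(1-o(1))\log_2d}$, and it becomes polynomial only if one is willing to lose a number of bits
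proportional to $d$. The hard inputs are supported on boxes with sides of length one or two. They are
built from tensor powers of $(0,1,-1,0,\dotsc,0)^T$, a shortest vector violating the condition
in \cite{bp2}. We show that cancellation is indeed the cause of the difficulty, since a quantitative
non-cancellation condition makes cost and amplification polynomial.

The same methods classify the Kronecker powers of every fixed real orthogonal matrix. With polynomial
amplification, the cost of sparse inversion is polynomial for Hadamard matrices, quasi-polynomial if
some but not all rows have entries of constant modulus, and exponential otherwise. For $N=2^J\geq4$ the
DCT-II belongs to the second class, while the DCT-III and DCT-IV belong to the third.

The closest earlier result known to us concerns sparse multilinear polynomials over the field with two
elements, where zero testing requires about $\binom{d}{\lfloor\log_2m\rfloor}$ values
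\cite{cdgk,rb}. There the monomials vanish at most points. Our cosine matrix has no zero entry, and
the obstruction is one of precision. We are not aware of an earlier superpolynomial lower bound for
the sparse inverse DCT-II, nor of a stable algorithm for it that is subexponential in $d$.

\subsection{Notation and Problem Statement}
We write $\log\coloneqq\log_2$ and $I_N\coloneqq\{0,\dotsc,N-1\}$. Let
$\U=(U_{t,l})_{t,l\in I_N}$, $N\geq2$, be a real orthogonal matrix and put
$\phi_l(t)\coloneqq\sqrt N\,U_{t,l}$. For the \emph{cosine matrix of type II}, $\U=\Ct_N$, we have
\[
 \phi_l(0)=1\qquad\text{and}\qquad\phi_l(t)=\sqrt2\cos\Bigl(\frac{t(2l+1)\pi}{2N}\Bigr),\quad t\geq1.
\]
Further, $\Cd_N\coloneqq(\Ct_N)^T$, and $\Cf_N$ is given by
$\phi_l(t)=\sqrt2\cos\bigl(\frac{(2t+1)(2l+1)\pi}{4N}\bigr)$. A row or column of $\U$ is called
\emph{flat} if all its entries have modulus $N^{-1/2}$. By the Cauchy--Schwarz inequality, the mean
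modulus of a row or column of $\sqrt N\,\U$ is $1$ if it is flat and less than $1$ otherwise.

A \emph{vector in $n$ variables} is an array $\bb=(b_k)_{k\in I_N^n}$; for $n=0$ it is a number. It is
\emph{$m$-sparse} if at most $m$ of its entries are nonzero. Its transform is the function
\[
 \hb(t)\coloneqq\sum_{k\in I_N^n}b_k\phi_k(t),\qquad \phi_k(t)\coloneqq\prod_{i=1}^n\phi_{k_i}(t_i),
 \qquad t\in I_N^n,
\]
that is, $\hb=N^{n/2}\,\U^{\otimes n}\bb$. We denote the uniform probability measure on $I_N^n$ by
$\mu$, the corresponding norms of functions by $\|\cdot\|_{L^p}$, and the usual norms of vectors by
$\|\cdot\|_p$. The $\phi_k$ are orthonormal, so $\|\hb\|_{L^2}=\|\bb\|_2$.

Let $\x$ be an unknown $m$-sparse vector in $d\geq1$ variables, where $m\geq2$ unless stated otherwise.
We are given $m$, a noise level $\eps>0$, and access to the values of
\begin{equation}\label{eq:data}
 F=\hx+\eta,\qquad|\eta(t)|\leq\eps\quad\forall\,t\in I_N^d.
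\end{equation}
The full inverse transform recovers $\x$ with Euclidean error at most $\eps$ from $N^d$ samples. We
say that an algorithm, which may be adaptive and randomized, has \emph{amplification} $\kappa\geq1$ if
for all such $\x$, $\eps$ and $\eta$ it returns, with probability at least $2/3$, a vector $\x'$ with
\[
 \|\x-\x'\|_2\leq\kappa\eps.
\]
Sample counts and runtimes are worst-case. We work in exact real arithmetic and charge unit cost for a
sample, an arithmetic operation, an elementary function, a comparison and a random number. The letters
$c,C$ denote positive constants that may change from line to line.

\subsection{Outline of the Paper}
Section \ref{sec:lower} contains the lower bounds. A sample can only see the hard input if it uses a
non-flat row in each of $\lfloor\log m\rfloor$ unknown variables, but every further non-flat row damps
the signal. In Section \ref{sec:test} we construct sets of nearly optimal size on which no sparse vector
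has a small transform. We alternate between summing over a random set of variables and restoring the
lost amplitude by a stopped martingale. In Section \ref{sec:procedure} we show how such sets lead to a
recovery procedure whose cost is linear in their size and whose errors only add up over the $d$
variables. The resulting algorithms and the classification are presented in Section \ref{sec:algs}.

\section{Cancellation and Lower Bounds}\label{sec:lower}
We first collect the properties of the cosine matrices that will be needed.

\begin{lem}\label{lem:cos}
Let $N=2^J\geq4$.
\begin{enumerate}
\item The rows $0$ and $N/2$ of $\Ct_N$ are flat. Every other row $t$ satisfies
$\frac1N\sum_l|\phi_l(t)|\leq\cos\frac\pi8$.
\item For $\Ct_N$ we have $0<|\phi_l(t)|\leq\sqrt2$ and $\|\phi_l\|_{L^1}\leq\frac{47}{48}$ for all $l,t\in I_N$.
\item The matrices $\Cd_N$ and $\Cf_N$ have no flat row.
\end{enumerate}
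\end{lem}
\begin{proof}
(i) The first claim is clear. For any other row write $t/N=t'/N'$, where $t'$ is odd and $N'\geq4$ is a
power of two. As $l$ runs through $I_N$, the number $t'(2l+1)$ is equidistributed over the odd residues
modulo $2N'$. Hence the mean modulus is
\[
 \frac{\sqrt2}{N'}\sum_{l=0}^{N'-1}\Bigl|\cos\frac{(2l+1)\pi}{2N'}\Bigr|
 =\frac{\sqrt2}{N'\sin\frac{\pi}{2N'}}\leq\frac{\sqrt2}{4\sin\frac\pi8}=\cos\frac\pi8 .
\]
(ii) A zero entry would require $N\mid t(2l+1)$ with $1\leq t<N$, which is impossible. Moreover,
\[
 \|\phi_l^2-1\|_{L^2}^2=\frac1N\sum_{t=1}^{N-1}\cos^2\frac{t(2l+1)\pi}{N}=\frac12-\frac1N\geq\frac14.
\]
Since $(|\phi_l|+1)^2\leq6$, we obtain $2-2\|\phi_l\|_{L^1}=\||\phi_l|-1\|_{L^2}^2\geq\frac1{24}$.

(iii) For $\Cd_N$ this follows from (ii). An entry of $\sqrt N\,\Cf_N$ has modulus $1$ only if the odd
number $(2t+1)(2l+1)$ is a multiple of $N$.
\end{proof}

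The following indistinguishability argument is standard.

\begin{lem}\label{lem:hide}
Let $\x$ be a random $m$-sparse vector with $\|\x\|_2=1$ such that
$\EE\min\{1,3\kappa|\hx(t)|\}\leq\beta$ for every $t\in I_N^d$. Then every algorithm with amplification
$\kappa$ reads at least $1/(3\beta)$ samples. This remains true if it is only required to work for
independent noise that is uniformly distributed on $[-\eps,\eps]$.
\end{lem}
\begin{proof}
Let $\eps\coloneqq1/(3\kappa)$. Given $\x$, we can couple two such noise functions $\eta,\eta'$,
independently for the different $t$, so that $\hx(t)+\eta(t)\neq\eta'(t)$ has probability
$\min\{1,|\hx(t)|/(2\eps)\}$. Run the algorithm on $\hx+\eta$ and on $\eta'$ with the same internal
randomness. The first output has norm at least $2/3$ with probability at least $2/3$. The second has
norm at most $1/3$ with probability at least $2/3$. So the runs differ with probability at least $1/3$.

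The indices read in the second run are independent of $\x$. Hence each new index reveals a difference
between the two inputs with probability at most $\beta$. If $Q$ samples are read, then $Q\beta\geq1/3$.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that an algorithm with amplification $\kappa\geq1$ reads at most $Q$ samples.
\begin{enumerate}
\item If $\U=\Ct_N$ with $N=2^J\geq4$, then $Q\geq D_\kappa/(6dm^6)$.
\item If $\U$ has a non-flat row and $m\geq N$, then
$Q\geq\frac13\bigl(cd/\log(m\kappa)\bigr)^{\lfloor\log_Nm\rfloor}$.
\item If $\U$ has no flat row, then $Q\geq2^{cd}/(9\kappa)$, even for $m=1$.
\end{enumerate}
Here $c>0$ depends only on $\U$.
\end{thm}
\begin{proof}
Clearly $Q\geq1$. Let $\rho<1$ bound the mean modulus of all non-flat rows of $\sqrt N\,\U$. For (iii)
let $\x$ be a uniformly random standard unit vector. Then $\EE|\hx(t)|\leq\rho^d$, and Lemma
\ref{lem:hide} applies with $\beta=3\kappa\rho^d$.

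Now let $\uu\in\RR^N$ be a unit vector that is annihilated by all flat rows, and let
$|\widehat\uu|\leq K'$. Let $1\leq r\leq d$ be such that $\uu^{\otimes r}$ is $m$-sparse. Choose a
uniformly random set $B\subset\{1,\dotsc,d\}$ with $r$ elements. Let $\x$ be the tensor product whose
factors are $\uu$ for $i\in B$ and independent uniformly random standard unit vectors for $i\notin B$.

Fix $t$, and suppose that exactly $w$ of its components index non-flat rows. Then $\hx(t)=0$ unless $B$
lies within these $w$ positions, which has probability at most $(w/d)^r$. In that case the conditional
mean of $|\hx(t)|$ is at most $K'^r\rho^{w-r}$. Therefore
\begin{equation}\label{eq:hidden}
 \EE\min\{1,3\kappa|\hx(t)|\}\leq(w/d)^r\min\{1,3\kappa K'^r\rho^{w-r}\}.
\end{equation}
Choose $w_0\geq r/\ln(1/\rho)$ with $3\kappa K'^r\rho^{w_0-r}\leq1$. Since $w^r\rho^w$ decreases for
$w\geq w_0$, the right-hand side of \eqref{eq:hidden} is at most $(w_0/d)^r$ for every $w$. Lemma
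\ref{lem:hide} yields
\begin{equation}\label{eq:Q}
 Q\geq\tfrac13(d/w_0)^r.
\end{equation}
If $r>d$ and $w_0\geq r$, then \eqref{eq:Q} is trivial.

For (ii) take for $\uu$ a non-flat row of $\U$, and set $K'=\sqrt N$, $r=\lfloor\log_Nm\rfloor$ and
$w_0=C\log(m\kappa)$.

For (i) take $\uu=(\ee_1-\ee_2)/\sqrt2$, which is annihilated by the rows $0$ and $N/2$. Set $K'=2$,
$r=\lfloor\log m\rfloor$ and $\rho=\cos\frac\pi8$. As $0.114<\log(1/\rho)<0.115$, we may take
$w_0=24\log(m\kappa)$. Let $y\coloneqq d/\log(m\kappa)$. If $y<1$, then $D_\kappa\leq m$ and there is
nothing to prove. Otherwise $D_\kappa\leq(1+y)^{r+1}\leq2dm\,y^r$, and the claim follows from
\eqref{eq:Q} and $24^r\leq m^5$.
\end{proof}

\section{Norm Properties of Restricted Transforms}\label{sec:test}
We call $\HH\subset I_N^n$ an \emph{$L$-test set} if
\[
 \|\bb\|_2\leq L\max_{t\in\HH}|\hb(t)|\qquad\text{for all $m$-sparse $\bb$ in $n$ variables.}
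\]
To construct test sets it suffices to treat one vector at a time.

\begin{lem}\label{lem:net}
Let $n\leq d$, and let $\nu$ be a probability measure on $I_N^n$ with $\nu(|\hb|\geq\|\bb\|_2/L)\geq q$
for all $m$-sparse $\bb$. Then $\OO\bigl(q^{-1}m(\log(2/q)+d\log N)\bigr)$ independent points drawn from
$\nu$ form an $L$-test set with probability at least $1-1/(10d)$.
\end{lem}
\begin{proof}
For a set system of VC dimension $v$, a sample of size $\OO(q^{-1}(v\log(2/q)+\log(1/p)))$ meets all
sets of measure at least $q/2$ with probability at least $1-p$, see \cite{behw}. For a fixed support,
the sets $\{\hb\geq\|\bb\|_2/L\}$ are preimages of half-spaces in $\RR^m$, so $v\leq m+1$. The set
belonging to $\bb$ or the one belonging to $-\bb$ has measure at least $q/2$. A union bound over the at
most $N^{nm}$ supports completes the proof.
\end{proof}

Let $K\geq1$ be a bound for all $|\phi_l(t)|$. If we fix $j$ of the arguments of $\hb$ at $t\in I_N^j$, we
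obtain the transform of the \emph{restriction} $\bb'$ with entries $b'_u=\sum_vb_{(v,u)}\phi_v(t)$. It is
$m$-sparse if $\bb$ is, and
\begin{equation}\label{eq:restr}
 \|\bb'\|_1\leq K^j\|\bb\|_1,\qquad\EE_{t\sim\mu}\|\bb'\|_2^2=\|\bb\|_2^2 .
\end{equation}
The next two lemmas show that uniform sampling is sufficient in low dimensions. The second one adapts
the halving argument used for sparse polynomials in \cite{cdgk,rb}.

\begin{lem}\label{lem:basic}
If $b_k\neq0$ and $0\leq\theta\|\phi_k\|_{L^1}\leq|b_k|/2$, then
\[
 \mu(|\hb|\geq\theta)\geq\frac{b_k^2}{4\|\bb\|_2^2\,\|\phi_k\|_{L^\infty}^2}.
\]
In particular, $\mu\bigl(|\hb|\geq\|\bb\|_1/(2m)\bigr)\geq1/(4mK^{2n})$ for $m$-sparse $\bb$ in $n$ variables.
\end{lem}
\begin{proof}
Splitting the integral $b_k=\int\hb\,\phi_k\,d\mu$ at $|\hb|=\theta$ gives
\[
 |b_k|\leq\theta\|\phi_k\|_{L^1}+\|\phi_k\|_{L^\infty}\|\bb\|_2\,\mu(|\hb|\geq\theta)^{1/2}.
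\]
For the last claim take an entry of largest modulus.
\end{proof}

\begin{lem}\label{lem:small}
If $\U$ has no zero entry, there is $c_1=c_1(\U)\in(0,1)$ such that
$\mu(|\hb|\geq c_1^n\|\bb\|_2)\geq N^{-\log m}$ for all $n\geq0$, $m\geq1$ and all $m$-sparse $\bb$ in
$n$ variables.
\end{lem}
\begin{proof}
Set $c_1\coloneqq\min_{l,t}|\phi_l(t)|/(N^{3/2}K)$. We use induction on $n$, the case $n=0$ being clear.
Let $\|\bb\|_2=1$, and split $\bb$ into slices $\bb_l$ according to the first index. One slice has norm
at least $N^{-1/2}\geq c_1$.

Suppose that all other slices have norm less than $c_1$. Then every restriction
$\sum_l\phi_l(t_1)\bb_l$ has norm at least $NKc_1-(N-1)Kc_1\geq c_1$, and we apply the induction
hypothesis to it.

Otherwise two slices have norm at least $c_1$, and one of them, say $\bb_l$, is $m/2$-sparse. With
probability at least $N^{1-\log m}$ the last $n-1$ arguments $t'$ satisfy
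$|\widehat{\bb_l}(t')|\geq c_1^n$. Then $\|\hb(\cdot,t')\|_{L^2}\geq c_1^n$ by orthonormality, so
$|\hb(t_1,t')|\geq c_1^n$ for at least one of the $N$ values of $t_1$.
\end{proof}

For the rest of this section we assume that $\U$ has a flat row. Permuting rows and changing signs of
columns does not affect the problem, so we may assume that $\phi_l(0)=1$ for all $l$. Setting all
arguments outside a set $A\subset\{1,\dotsc,n\}$ to $0$ then gives the \emph{marginal} $\bb^A$, with
\[
 b^A_v\coloneqq\sum_{k:\,k|_A=v}b_k,\qquad\|\bb^A\|_1\leq\|\bb\|_1 .
\]
Marginals play the role of the reflected periodizations in \cite{bp2}. Instead of excluding
cancellation, we bound its average effect. The sign identity in the following proof is the one behind
unbiased estimation from randomly erased strings, cf.\ \cite{drwy,ms}.

\begin{lem}\label{lem:halving}
Let $\bb$ be $m$-sparse, and let $A$ contain each variable independently with probability $2^{-j}$, where
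$j\geq0$ is an integer. Then $\EE\|\bb^A\|_2^2\geq m^{-j}\|\bb\|_2^2$.
\end{lem}
\begin{proof}
Let $j=1$, and let $\operatorname{dist}$ denote the Hamming distance. The mean of
$(-1)^{\operatorname{dist}(k|_A,\,k'|_A)}$ is $1$ for $k=k'$ and $0$ otherwise. Thus
\[
 \|\bb\|_2^2=\EE\sum_{v,v'}(-1)^{\operatorname{dist}(v,v')}b^A_vb^A_{v'}\leq\EE\|\bb^A\|_1^2
 \leq m\,\EE\|\bb^A\|_2^2 .
\]
Since $\bb^A$ is again $m$-sparse, we can apply this estimate $j$ times.
\end{proof}

\begin{ex}
Let $m=2^r$ and $\bb=(\ee_1-\ee_2)^{\otimes r}$. Then $\bb^A=\mathbf 0$ unless $A$ contains all $r$
variables, which has probability $2^{-jr}=m^{-j}$. So the vectors used for the lower bound give equality in
Lemma \ref{lem:halving}.
\end{ex}

Lemma \ref{lem:halving} does not yet provide samples above the noise level, since its bound might be
attained by marginals that are all very small. Non-flat columns allow us to enlarge them.

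\subsection{Case 1: No Flat Column}
Suppose that $\|\phi_l\|_{L^1}\leq\sigma<1$ for all $l$. Put $\ell\coloneqq\lceil\log m\rceil$, and call
an $m$-sparse vector \emph{admissible} if $1\leq\|\bb\|_1\leq K^\ell$.

\begin{lem}\label{lem:boost}
Let $\bb$ be $m$-sparse in $n$ variables with $\|\bb\|_1\leq K^\ell$. Let $t\sim\mu$, and let
$\bb^{(\tau)}$, $0\leq\tau\leq T\coloneqq\lceil n/\ell\rceil$, be the restriction obtained by fixing the
first $\min\{\tau\ell,n\}$ arguments according to $t$. Then
\[
 \sum_{\tau=0}^T\EE\Bigl[\|\bb^{(\tau)}\|_2^2\,\mathbf 1\{\bb^{(\tau)}\text{ is admissible}\}\Bigr]
 \geq\|\bb\|_2^2-\sigma^n .
\]
\end{lem}
\begin{proof}
We may assume that $\|\bb\|_1<1$. By \eqref{eq:restr}, $\|\bb^{(\tau)}\|_2^2$ is a martingale. Stop it
when $\|\bb^{(\tau)}\|_1\geq1$ for the first time, or at $T$ if this never happens. The stopped value has
mean $\|\bb\|_2^2$. In the first case the stopped vector is admissible by \eqref{eq:restr}. In the second
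case it is the number $\hb(t)$, which has modulus less than $1$. This case therefore contributes at most
$\|\hb\|_{L^1}\leq\sigma^n\|\bb\|_1\leq\sigma^n$ to the mean.
\end{proof}

We now alternate between Lemmas \ref{lem:halving} and \ref{lem:boost} in order to lift an estimate from
$n_*$ variables to $d$ variables.

\begin{thm}\label{thm:lift}
There are constants $R_0$ and $C$, depending only on $K$ and $\sigma$, with the following property. Let
$n_*\geq R_0\ell$, and suppose that $\mu(|\hb|\geq\theta\|\bb\|_1)\geq q_0$ for all $m$-sparse $\bb$ in at
most $n_*$ variables. Let $n\leq d$ and $\Gamma\geq1$, where either $\Gamma=1$ or
$\sigma^n\leq1/(2m\Gamma^2)$. Then there is a probability measure $\nu$ on $I_N^n$, from which a point can
be drawn in time $d^{\OO(1)}$, such that
\[
 \nu\bigl(|\hb|\geq\Gamma\theta\|\bb\|_1\bigr)\geq\frac{q_0}{\Gamma^2(md)^C}
 \Bigl(1+\frac d{n_*}\Bigr)^{-\log m}
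\]
for all $m$-sparse $\bb$ in $n$ variables.
\end{thm}
\begin{proof}
Choose $R_0\geq2^{20}$ so that
\begin{equation}\label{eq:R0}
 2e^{-R^{1/4}/3}\leq\frac1{8R}\qquad\text{and}\qquad\sigma^{\sqrt R/2}\leq\frac1{8R}\qquad\forall\,R\geq R_0.
\end{equation}
Set $R_*\coloneqq n_*/\ell$, $q_*\coloneqq q_0K^{-2\ell}$, $\psi(R)\coloneqq R(1-R^{-1/8})$, and
\[
 q(R)\coloneqq\begin{cases}q_*&\text{if }R\leq R_*,\\
 q_*\,R^{-3}\bigl(8\psi(R)/R_*\bigr)^{-\log m}&\text{if }R>R_*.\end{cases}
\]
For $R>R_*$ the function $\psi$ is increasing and $R/2\leq\psi(R)\leq R$, so $q$ is nonincreasing. By
induction on $n$ we construct measures $\nu_n$ with
\begin{equation}\label{eq:ind}
 \nu_n(|\hb|\geq\theta)\geq q(n/\ell)\,\|\bb\|_2^2\qquad\text{for all admissible $\bb$ in $n$ variables.}
\end{equation}
For $n\leq n_*$ we take $\nu_n=\mu$ and use $\|\bb\|_2\leq K^\ell$.

Now let $R\coloneqq n/\ell>R_*$. Put $y\coloneqq\max\{\sqrt R,R_*/4\}\leq R/4$ and
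$\delta\coloneqq R^{-1/8}\leq\frac12$. Choose the integer $j$ with $R'\coloneqq2^{-j}R\in[y,2y)$, and set
$R''\coloneqq(1+\delta)R'$, so that $R''<3y<R$. A point is drawn from $\nu_n$ as follows.
\begin{enumerate}[label=\arabic*)]
\item Draw $A$ as in Lemma \ref{lem:halving} and set all arguments outside $A$ to $0$. If the event
$\mathcal E\coloneqq\{(1-\delta)R'\ell\leq|A|\leq R''\ell\}$ fails, return the point $0$.
\item Draw $\tau$ uniformly from $\{0,\dotsc,\lceil|A|/\ell\rceil\}$, and draw the first
$\min\{\tau\ell,|A|\}$ arguments in $A$ uniformly.
\item Draw the remaining $n'\leq R''\ell<n$ arguments from $\nu_{n'}$.
\end{enumerate}
Let $\bb$ be admissible. The induction hypothesis and Lemma \ref{lem:boost}, applied to $\bb^A$, give
\[
 \nu_n(|\hb|\geq\theta)\geq\frac{q(R'')}{R''+2}\,
 \EE\Bigl[\mathbf 1_{\mathcal E}\bigl(\|\bb^A\|_2^2-\sigma^{|A|}\bigr)\Bigr].
\]
By Chernoff's inequality, $\mathcal E$ fails with probability at most
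$2e^{-\delta^2R'\ell/3}\leq2e^{-R^{1/4}\ell/3}$. On $\mathcal E$ we have
$\sigma^{|A|}\leq\sigma^{\sqrt R\,\ell/2}$. By \eqref{eq:R0}, both bounds are at most
$(8R)^{-\ell}\leq\frac14m^{-j-1}$. Moreover, $\|\bb^A\|_2^2\leq m\|\bb\|_2^2$ and $\|\bb\|_2^2\geq1/m$.
Hence Lemma \ref{lem:halving} shows that the expectation is at least $\frac12m^{-j}\|\bb\|_2^2$. For
\eqref{eq:ind} it remains to check that
\begin{equation}\label{eq:rec}
 \frac{q(R'')\,(2^j)^{-\log m}}{2(R''+2)}\geq q(R).
\end{equation}
If $R''\leq R_*$, this follows from $2^j\leq4R/R_*\leq8\psi(R)/R_*$ and $2(R''+2)\leq R^3$. If $R''>R_*$,
then $y=\sqrt R$ and $R''<3\sqrt R$. As $R\geq2^{20}$, this gives $(R'')^{-1/8}\geq2\delta$, and thus
\[
 2^j\psi(R'')\leq R(1+\delta)(1-2\delta)\leq\psi(R),\qquad 2(R''+2)(R'')^3\leq216R^2\leq R^3 .
\]
So \eqref{eq:rec} holds in both cases, and \eqref{eq:ind} is proved.

For $n\leq d$ we have $q(n/\ell)\geq q_0(md)^{-C}(1+d/n_*)^{-\log m}$. Let $\bb\neq\mathbf 0$ be scaled
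to $\|\bb\|_1=1/\Gamma$, so that $\|\bb\|_2^2\geq1/(m\Gamma^2)$. If $\Gamma=1$, the theorem follows from
\eqref{eq:ind} with $\nu=\nu_n$. Otherwise we define $\nu$ by steps 2) and 3) with $A=\{1,\dotsc,n\}$,
now allowing $n'\leq n$. By Lemma \ref{lem:boost} and \eqref{eq:ind},
\[
 \nu(|\hb|\geq\theta)\geq\frac{q(n/\ell)}{n+1}\bigl(\|\bb\|_2^2-\sigma^n\bigr)
 \geq\frac{q(n/\ell)}{2m\Gamma^2(n+1)} .
\]
The recursion has depth at most $d$, which gives the bound on the sampling time.
\end{proof}

\subsection{Case 2: Possible Flat Columns}
If some columns are flat, Lemma \ref{lem:boost} is not available. A simpler argument still works, at the
price of a constant factor in the exponent. Recall from \eqref{eq:D} that
$D_1=(1+d/\log m)^{\log m}\geq1+d$.

\begin{thm}\label{thm:general}
Suppose that $\U$ has both a flat and a non-flat row. There is $C=C(\U)$ such that for every $n\leq d$
some probability measure $\nu$ on $I_N^n$, from which a point can be drawn in time $\OO(d)$, satisfies
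$\nu\bigl(|\hb|\geq\|\bb\|_2/(2m)\bigr)\geq(mD_1)^{-C}$ for all $m$-sparse $\bb$.
\end{thm}
\begin{proof}
Let $j\geq0$ be minimal with $2^{-j}d\leq\log m$, so that $m^j\leq mD_1$. Under the measure $\pi$, let
each argument independently be uniform with probability $2^{-j}$ and $0$ otherwise. Then
$\EE_\pi\phi_l^2=1$ and $\EE_\pi\phi_l^4\leq1+2^{-j}K^2$. For $m$-sparse $\bb$ in at most $d$ variables,
Lemma \ref{lem:halving} and Minkowski's inequality give
\[
 \EE_\pi\hb^2\geq m^{-j}\|\bb\|_2^2\qquad\text{and}\qquad\EE_\pi\hb^4\leq m^2e^{K^2\log m}\|\bb\|_2^4 .
\]
By the Paley--Zygmund inequality there is $\alpha=(mD_1)^{-C}$ with
\begin{equation}\label{eq:alpha}
 \pi(|\hb|\geq\alpha\|\bb\|_2)\geq\alpha .
\end{equation}
Let $\sigma<1$ bound $\|\phi_l\|_{L^1}$ for all non-flat columns, and let $W$ be the least integer with
$\sigma^W\leq\alpha/(2\sqrt m)$. Then $K^{W}\leq(mD_1)^C$. To draw from $\nu$, choose
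$i\in\{0,\dotsc,n\}$ uniformly, and draw the first $i$ arguments from $\mu$ and the others from $\pi$. It
suffices to find one good value of $i$ for each $\bb$.

Let $\|\bb\|_2=1$ and $|b_k|\geq m^{-1/2}$. If fewer than $W$ components of $k$ index non-flat columns,
then $\|\phi_k\|_{L^\infty}\leq K^W$. We take $i=n$ and apply Lemma \ref{lem:basic} with $\theta=1/(2m)$.

Otherwise choose $i$ so that $v\coloneqq(k_1,\dotsc,k_i)$ has exactly $W$ such components. Let $\bb'$ be
the restriction obtained by fixing the last $n-i$ arguments according to $\pi$. Applying \eqref{eq:alpha}
to the slice $(b_{(v,u)})_u$ shows that $|b'_v|\geq\alpha/\sqrt m$ with probability at least $\alpha$. By
Minkowski's inequality, $\EE\|\bb'\|_1^2\leq\|\bb\|_1^2\leq m$. So with probability at least $\alpha/2$ we
have both $|b'_v|\geq\alpha/\sqrt m$ and $\|\bb'\|_2^2\leq2m/\alpha$. In this event
$\|\phi_v\|_{L^1}\leq\sigma^W\leq|b'_v|/2$, and Lemma \ref{lem:basic} yields
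$\mu(|\widehat{\bb'}|\geq1)\geq\alpha^3/(8m^2K^{2W})$.
\end{proof}

\section{Iterative Recovery Procedures}\label{sec:procedure}
We now pass from test sets to recovery. For every $i$, the matrix $(\hx(s,t))$ with $s\in I_N^i$ and
$t\in I_N^{d-i}$ has rank at most $m$. As in tensor-train cross approximation \cite{ot,sav}, we process the
variables one at a time and retain only a few rows. We select them by Carath\'eodory's theorem, in the manner
of recombination for cubature rules \cite{ll}. This makes every reconstruction map a contraction.

\begin{lem}\label{lem:subspace}
Suppose that $\Y\in\RR^{a\times h}$ differs from a matrix of rank at most $m$ by at most $\eps$ in each
entry. In time $h\,a^{\OO(1)}$ one can find a subspace $Z\subset\RR^a$ with $\dim Z\leq m$ that has Euclidean
distance at most $2a^2\eps$ from every column of $\Y$.
\end{lem}
\begin{proof}
We may assume that $\operatorname{rank}\Y>m$. The barycentric spanner algorithm in \cite{ak} uses
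$\OO(a^2\log a)$ linear optimizations over the columns. It finds a submatrix $\Y_0$ with at most $a$ columns
such that every column of $\Y$ equals $\Y_0\mathbf c$ with $\|\mathbf c\|_\infty\leq2$. The deterministic
algorithm in \cite{dr} selects, with polynomially many arithmetic operations, $m$ columns of $\Y_0$ whose span
$Z$ approximates $\Y_0$ in the Frobenius norm within $\sqrt{m+1}$ times the best rank-$m$ error. That error is
at most $a\eps$. So every column of $\Y$ is within $\sqrt{m+1}\cdot a\eps\cdot2\sqrt a\leq2a^2\eps$ of $Z$.
\end{proof}

Let $\xi$ be a probability measure on $I_N$ with support $X$, and put $a\coloneqq m^2|X|$. Except in Section
\ref{sec:largeN} we will take $\xi=\mu$. We also write $\xi$ for its product measures. Let finite nonempty sets
$\HH_n\subset I_N^n$ be given.

We construct sets $P_i\subset X^i$ with $|P_i|\leq m^2$ and positive probability weights $w_i$ on them. The
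set $P_0$ consists of the empty index. \emph{Step $i$} proceeds as follows.
\begin{enumerate}[label=\arabic*)]
\item Put $P_i'\coloneqq P_{i-1}\times X$ and $w_i'\coloneqq w_{i-1}\otimes\xi$. Read $F$ on
$P_i'\times\HH_{d-i}$. Lemma \ref{lem:subspace} gives a subspace $Z\subset\RR^{P_i'}$. Compute an orthonormal
basis $(z_p)$ of $Z$ in $L^2(w_i')$.
\item Find probability weights $w_i$, with support $P_i\subset P_i'$ of size at most $m^2$, for which the $z_p$
are still orthonormal. These are at most $m(m+1)/2+1\leq m^2$ linear equations with the nonnegative solution
$w_i'$. As long as a solution has more than $m^2$ nonzero entries, we move it along a kernel vector supported
on these entries until one of them vanishes.
\item Define $T_i\colon L^2(w_i)\to L^2(w_i')$ by $T_iy\coloneqq\sum_p\langle y,z_p\rangle_{L^2(w_i)}z_p$. For
$t\in X$, let $\G_i(t)\in\RR^{P_{i-1}\times P_i}$ consist of the rows $(s,t)$, $s\in P_{i-1}$, of its matrix.
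\end{enumerate}
After $d'$ steps, where $0\leq d'\leq d$, we read $F$ on $P_{d'}\times X^{d-d'}$ and set
\begin{equation}\label{eq:tt}
 \widetilde f(t)\coloneqq\G_1(t_1)\cdots\G_{d'}(t_{d'})\,\bigl(F(s,t_{d'+1},\dotsc,t_d)\bigr)_{s\in P_{d'}},
 \qquad t\in X^d .
\end{equation}

\begin{thm}\label{thm:tt}
Let $F$ be as in \eqref{eq:data}. Suppose that for $1\leq i\leq d'$ we have
\begin{equation}\label{eq:test}
 \|g\|_{L^2(\xi)}\leq L\max_{t\in\HH_{d-i}}|g(t)|\qquad
 \forall\,g\in\operatorname{span}\{\hx(s,\cdot):s\in I_N^i\}.
\end{equation}
Then $\|\hx-\widetilde f\|_{L^2(\xi)}\leq(1+6da^3L)\eps$. The factors in \eqref{eq:tt} are computed in time
$(ad)^{\OO(1)}\bigl(\max_n|\HH_n|+|X|^{d-d'}\bigr)$.
\end{thm}
\begin{proof}
The runtime is clear from the description. Since the $z_p$ are orthonormal for both weights, $T_i$ is a
contraction, and $T_i(z|_{P_i})=z$ for $z\in Z$. Both weights have total mass one. Hence every
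$y\in\RR^{P_i'}$ satisfies
\begin{equation}\label{eq:lebesgue}
 \|y-T_i(y|_{P_i})\|_{L^2(w_i')}\leq2\min_{z\in Z}\|y-z\|_\infty .
\end{equation}
Define $E_i(\cdot,t)\coloneqq\hx(\cdot,t)|_{P_i'}-T_i\bigl(\hx(\cdot,t)|_{P_i}\bigr)$. For
$t\in\HH_{d-i}$, the vector $\hx(\cdot,t)|_{P_i'}$ is within $(2a^2+1)\eps$ of $Z$ in the maximum norm. So
\eqref{eq:lebesgue} gives $\sqrt{w_i'(s)}\,|E_i(s,t)|\leq6a^2\eps$ for all $s\in P_i'$ and $t\in\HH_{d-i}$. Each
$E_i(s,\cdot)$ lies in the span in \eqref{eq:test}. Summing over the at most $a$ indices $s$, we obtain
\[
 \|E_i\|_{L^2(w_i'\otimes\xi)}\leq\sqrt a\cdot6a^2L\eps\leq6a^3L\eps .
\]
Let $V_0$ be the identity on $\RR$, and let $V_i\coloneqq(V_{i-1}\otimes\mathrm{id})\,T_i$. This is a
contraction from $L^2(w_i)$ to $L^2(X^i,\xi)$. Put
$f_i\coloneqq(V_i\otimes\mathrm{id})\bigl(\hx|_{P_i\times X^{d-i}}\bigr)$. Then $f_0=\hx$ on $X^d$, and
\[
 f_{i-1}-f_i=(V_{i-1}\otimes\mathrm{id})E_i,\qquad
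 \widetilde f-f_{d'}=(V_{d'}\otimes\mathrm{id})\bigl(\eta|_{P_{d'}\times X^{d-d'}}\bigr).
\]
These differences have norm at most $6a^3L\eps$ and $\eps$, respectively. Adding them proves the claim.
\end{proof}

For $\xi=\mu$, condition \eqref{eq:test} holds if the $\HH_n$ are $L$-test sets. Indeed, every $g$ in the span
is the transform of a vector supported on a projection of the support of $\x$.

Applying the inverse transform to each factor in \eqref{eq:tt} gives a product representation of the
coefficients of $\widetilde f$. We extract the large ones by the prefix search of \cite{km}.

\begin{lem}\label{lem:extract}
Let $\widetilde x_k=\mathbf A_1(k_1)\cdots\mathbf A_p(k_p)$, where the matrices have at most $m^2$ rows and
columns and each $\mathbf A_i$ vanishes outside a given list of at most $N_1$ indices. Suppose that
$\|\x-\widetilde\x\|_2\leq\Delta$ for an $m$-sparse $\x$ and a known $\Delta>0$. Then a $2m$-sparse $\x'$ with
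$\|\x-\x'\|_2\leq2\Delta$ can be computed in time $(mpN_1)^{\OO(1)}$.
\end{lem}
\begin{proof}
Set $\mathbf W_p\coloneqq1$ and $\mathbf W_{i-1}\coloneqq\sum_l\mathbf A_i(l)\mathbf W_i\mathbf A_i(l)^T$.
The sum of $\widetilde x_k^2$ over all $k$ with prefix $v=(v_1,\dotsc,v_i)$ equals
$\mathbf a\mathbf W_i\mathbf a^T$, where $\mathbf a=\mathbf A_1(v_1)\cdots\mathbf A_i(v_i)$. We extend prefixes
one index at a time and keep those for which this sum is at least $\Delta^2/m$.

Let $S$ be the support of $\x$. At each level at most $m$ prefixes come from $S$, and the sums of all other
prefixes add up to at most $\Delta^2$. So at most $2m$ prefixes are kept. The search ends with
$S'=\{k:\widetilde x_k^2\geq\Delta^2/m\}$, and we return $\x'\coloneqq\widetilde\x|_{S'}$. Then
$\x-\x'=(\x-\widetilde\x)|_{S\cup S'}+\widetilde\x|_{S\setminus S'}$, and both terms have norm at most $\Delta$.
\end{proof}

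\section{The Sparse DCT Algorithms}\label{sec:algs}
\subsection{The Sparse DCT for Fixed Side Length}
Let $\U=\Ct_N$ with $N=2^J\geq4$. By Lemma \ref{lem:cos}, we may use Lemma \ref{lem:small}, as well as
Theorem \ref{thm:lift} with $K=\sqrt2$ and $\sigma=47/48$. Given $\kappa\geq3$, we set $a\coloneqq m^2N$ and
\begin{equation}\label{eq:param}
 n_*\coloneqq R_0\ell+\frac{\log\kappa}{\log(1/c_1)},\qquad
 \theta\coloneqq\frac{c_1^{n_*}}{\sqrt m}=\frac{c_1^{R_0\ell}}{\kappa\sqrt m},\qquad
 \Gamma\coloneqq\frac{36da^3}{\kappa\theta}.
\end{equation}
Let $n_0$ be the least integer with $\sigma^{n_0}\leq1/(2m\Gamma^2)$. The method is given in Algorithm
\ref{alg:main}.

\begin{algorithm}
\caption{Stable Sparse Inverse DCT-II in $d$ Dimensions}\label{alg:main}
\begin{algorithmic}[1]
\small
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\Require Access to $F$ as in \eqref{eq:data}, sparsity $m$, noise level $\eps$, amplification $\kappa\geq3$.
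\State $d'\gets\max\{0,d-n_0\}$, and let $P_0$ consist of the empty index, with weight $1$.
\For{$i$ from $1$ to $d'$}
\State Draw $\HH_{d-i}$ by Lemma \ref{lem:net} from the measure in Theorem \ref{thm:lift}, using \eqref{eq:param}.
\State Compute $P_i$, $w_i$ and $\G_i$ by step $i$ of Section \ref{sec:procedure} with $\xi=\mu$.
\EndFor
\State Read $F$ on $P_{d'}\times I_N^{d-d'}$.
\State Apply the inverse transform to each factor of \eqref{eq:tt}.
\State Compute $\x'$ by Lemma \ref{lem:extract} with $\Delta=(1+\kappa/6)\eps$.
\Ensure $\x'$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $\U=\Ct_N$ with $N=2^J\geq4$. There is a constant $C$, depending only on $N$, such that the following holds
for all $d\geq1$, $m\geq2$ and $\kappa\geq3$. Algorithm \ref{alg:main} has runtime and sampling complexity at
most $(md)^CD_\kappa$. With probability at least $9/10$ over the sets $\HH_n$, it achieves
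$\|\x-\x'\|_2\leq\kappa\eps$ simultaneously for all $m$-sparse $\x$ and all data \eqref{eq:data}. Conversely,
every algorithm with amplification $\kappa$ reads at least $D_\kappa/(6dm^6)$ samples.
\end{thm}
\begin{proof}
By Lemma \ref{lem:small}, the hypothesis of Theorem \ref{thm:lift} holds with $q_0=m^{-\log N}$. From
\eqref{eq:param} we get $1\leq\Gamma\leq(md)^C$, $n_0\leq C\log(md)$ and $n_*\geq c\log(m\kappa)$. The last bound
implies $(1+d/n_*)^{\log m}\leq m^CD_\kappa$.

The algorithm only uses dimensions $n=d-i\geq n_0$, for which $\sigma^n\leq1/(2m\Gamma^2)$. By Theorem
\ref{thm:lift} and Lemma \ref{lem:net}, the sets $\HH_n$ have size at most $(md)^CD_\kappa$. With probability at
least $9/10$ they are all $L$-test sets, where $L=1/(\Gamma\theta)=\kappa/(36da^3)$.

In this event Theorem \ref{thm:tt} shows that the coefficient vector $\widetilde\x$ of $\widetilde f$ satisfies
$\|\x-\widetilde\x\|_2\leq(1+\kappa/6)\eps$. We regard the last $d-d'$ variables as a single index, which takes at
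most $N^{n_0}\leq(md)^C$ values. Lemma \ref{lem:extract} then gives
$\|\x-\x'\|_2\leq(2+\kappa/3)\eps\leq\kappa\eps$. The runtime follows from Theorem \ref{thm:tt} and Lemma
\ref{lem:extract}. The lower bound is Theorem \ref{thm:lower} (i).
\end{proof}

\subsection{The Sparse DCT for Large Side Length}\label{sec:largeN}
If polynomial amplification is acceptable and a bound on $\|\x\|_2/\eps$ is known, the dependence on $N$ can be
made polylogarithmic. Here we call a one-dimensional sparse FFT, for which reflection only costs a factor of two.

\begin{thm}\label{thm:largeN}
Let $\U=\Ct_N$ with $N=2^J\geq4$, and suppose that $M\geq1$ with $\|\x\|_2\leq2^M\eps$ is known. Then a vector
$\x'$ with $\|\x-\x'\|_2\leq(md)^C\eps$ can be computed, with probability at least $2/3$, in time
$(mdM\log N)^CD_1$. The constant $C$ is absolute.
\end{thm}
\begin{proof}
By Lemma \ref{lem:basic}, we can apply Theorem \ref{thm:lift} with $n_*=R_0\ell$, $\theta=1/(2m)$,
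$q_0=2^{-n_*}/(4m)$ and $\Gamma=1$. With probability at least $9/10$, Lemma \ref{lem:net} then gives $2m$-test
sets $\HH_0,\dotsc,\HH_{d-1}$ of size at most $(md)^CD_1\log N$. Let $S_i\subset I_N$ be the projection of the
support of $\x$ to the $i$th variable.

First we find the relevant part of $S_i$. For a vector $\mathbf y$ whose length $n$ is a power of two, the
algorithm in \cite{hikp} uses entries of its DFT and runs in time $\OO(s\log n\log(n/\delta))$. With probability
at least $2/3$ it returns an approximation whose Euclidean error is at most twice the best $s$-term error plus
$\delta\|\mathbf y\|_2$.

For $t\in\HH_{d-1}$, fix all arguments of $F$ except the $i$th at $t$. The result is the transform of
$\bb+\mathbf z\in\RR^N$, where $\bb$ is supported in $S_i$, $\|\bb\|_2\leq2^{d/2}\sqrt m\,2^M\eps$ and
$\|\mathbf z\|_2\leq\eps$. We apply \cite{hikp} to the reflected vector of length $2N$, see
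\cite[Eq.~(1)]{bp2}, with $s=2m$ and $\log(1/\delta)=\OO(d+M+\log m)$. Take entrywise medians of
$\OO(\log(2d|\HH_{d-1}|))$ runs. With probability at least $9/10$, this approximates all entries of all these
vectors $\bb$ within $C_0\eps$, for an absolute constant $C_0$.

Let $\Sigma_i$ consist of the indices at which some approximation exceeds $C_0\eps$ in modulus. Then
$\Sigma_i\subset S_i$. For $l\notin\Sigma_i$, the transform of the slice $(x_k)_{k_i=l}$ is bounded by $2C_0\eps$
on $\HH_{d-1}$, so this slice has norm at most $4mC_0\eps$. Hence the part $\x^{\mathrm{out}}$ of $\x$ outside
$\Sigma\coloneqq\Sigma_1\times\dots\times\Sigma_d$ has norm at most $4m^{3/2}C_0\eps$.

Next let $\xi$ be the empirical measure of $\OO(m^2d^2\log(md))$ uniform points of $I_N$. By Hoeffding's
inequality, with probability at least $9/10$, the Gram matrices of all systems $(\phi_l)_{l\in S_i}$ in $L^2(\xi)$
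differ from the identity by at most $1/(2md)$ in each entry. Their eigenvalues then lie in
$[1-\frac1{2d},1+\frac1{2d}]$, and those of their Kronecker products lie in $[\frac12,2]$. Thus \eqref{eq:test}
holds with $L=3m$, and Theorem \ref{thm:tt} with $d'=d$ gives $\|\hx-\widetilde f\|_{L^2(\xi)}\leq(md)^C\eps$.

Finally, let $\widetilde\x$ be the coefficient vector of the orthogonal projection of $\widetilde f$ onto
$\operatorname{span}\{\phi_k:k\in\Sigma\}$ in $L^2(\xi)$. It is obtained by applying a one-dimensional least
squares map to each factor $\G_i$ of \eqref{eq:tt}. The bounds on the Gram matrices give
\[
 \|\widetilde\x-(\x-\x^{\mathrm{out}})\|_2\leq\sqrt2\,\|\widetilde f-\hx\|_{L^2(\xi)}+2\|\x^{\mathrm{out}}\|_2 .
\]
So $\|\x-\widetilde\x\|_2\leq(md)^C\eps$, and we conclude by Lemma \ref{lem:extract} with $N_1=m$.
\end{proof}

Note that $D_1\leq\kappa^2D_\kappa$. Hence this runtime also matches Theorem \ref{thm:lower} (i), up to a factor
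polynomial in $m$, $d$, $M$ and $\log N$.

\subsection{The Sparse DCT for Vectors without Cancellation}
Let $\x^{[i]}$ be the marginal of $\x$ on the first $i$ variables. In analogy to the conditions in
\cite{bp1,bp2}, suppose that for a known $\gamma\in(0,1]$ we have
\begin{equation}\label{eq:nocancel}
 \bigl|x^{[i]}_{(k_1,\dotsc,k_i)}\bigr|\geq\gamma|x_k|\qquad\forall\,k\in I_N^d,\ 1\leq i\leq d .
\end{equation}
Nonnegative vectors satisfy this with $\gamma=1$. No test sets are needed now. It suffices to combine a
dimension-incremental search, cf.\ \cite{kpt}, with the weighted least squares method of \cite{cm}.

\begin{thm}\label{thm:nocancel}
Let $\U=\Ct_N$ with $N\geq2$, and let the $m$-sparse vector $\x$ satisfy \eqref{eq:nocancel}. Then a vector $\x'$
with $\|\x-\x'\|_2\leq6\sqrt m\,\eps/\gamma$ can be computed, with probability at least $2/3$, in time
$(mdN/\gamma)^{\OO(1)}$.
\end{thm}
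\begin{proof}
We keep at most $m$ prefixes at each level, starting with the empty one. We maintain the property that
$|x_k|\leq4\eps/\gamma$ whenever a prefix of $k$ has been discarded. If no prefix remains, we return $\mathbf 0$.

At level $i$ let $\mathcal C$ be the set of the $n_c\leq mN$ extensions of the kept prefixes. The function
$g\coloneqq F(\cdot,0,\dotsc,0)$ on $I_N^i$ is a noisy transform of $\x^{[i]}$. Write
$g=\sum_{v\in\mathcal C}y_v\phi_v+h$, where $h$ is orthogonal to these $\phi_v$. Then
$\|\mathbf y-\x^{[i]}|_{\mathcal C}\|_2\leq\eps$ and $\|h\|_{L^2}\leq5m\eps/\gamma$.

Draw $Q$ points $s_j$ with density $\chi\coloneqq n_c^{-1}\sum_{v\in\mathcal C}\phi_v^2$ with respect to $\mu$.
This density is a mixture of product densities and hence easy to sample. The least squares fit with weights
$1/\chi(s_j)$ is $\mathbf y+\mathbf B^{-1}\mathbf z$, where
\[
 B_{v,v'}=\frac1Q\sum_j\frac{\phi_v(s_j)\phi_{v'}(s_j)}{\chi(s_j)},\qquad
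 z_v=\frac1Q\sum_j\frac{h(s_j)\phi_v(s_j)}{\chi(s_j)} .
\]
We have $\EE\mathbf B=\mathbf I$ and $\EE\mathbf z=\mathbf 0$, as well as
$\EE\|\mathbf B-\mathbf I\|_F^2\leq n_c^2/Q$ and $\EE\|\mathbf z\|_2^2\leq n_c\|h\|_{L^2}^2/Q$. Take
$Q=\lceil400dm^3N^2/\gamma^2\rceil$. By Markov's inequality, $\|\mathbf B-\mathbf I\|_F\leq\frac12$ and
$\|\mathbf z\|_2\leq\eps/2$ hold with probability at least $1-1/(3d)$. The fit is then within $2\eps$ of
$\x^{[i]}|_{\mathcal C}$ in the Euclidean norm.

We keep $v$ if its fitted coefficient exceeds $2\eps$ in modulus. Then $x_v^{[i]}\neq0$, so at most $m$ prefixes
are kept; if there are more, we abort. A discarded $v$ has $|x^{[i]}_v|\leq4\eps$, and \eqref{eq:nocancel} gives
the required property. At level $d$ we return the fit, whose error is at most $2\eps+4\sqrt m\,\eps/\gamma$.
\end{proof}

\subsection{Other Orthogonal Transforms}
We conclude with the classification announced in the introduction.

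\begin{thm}\label{thm:trichotomy}
Let $\U\in\RR^{N\times N}$, $N\geq2$, be orthogonal. There are $c,C>0$, depending only on $\U$, such that the
following holds for all $d\geq1$ and $m\geq N$.
\begin{enumerate}
\item If all rows of $\U$ are flat, there is an algorithm with amplification and runtime at most $(md)^C$.
\item If some but not all rows are flat, there is an algorithm with amplification $(md)^C$ and runtime at most
$(2+d/\log m)^{C\log m}$. Every algorithm with amplification $\kappa$ reads at least
$\frac13\bigl(cd/\log(m\kappa)\bigr)^{\lfloor\log_Nm\rfloor}$ samples.
\item If no row is flat, every algorithm with amplification $\kappa$ reads at least $2^{cd}/(9\kappa)$ samples.
\end{enumerate}
For $N=2^J\geq4$, the matrix $\Ct_N$ belongs to case (ii), and $\Cd_N$ and $\Cf_N$ belong to case (iii).
\end{thm}
\begin{proof}
The lower bounds are contained in Theorem \ref{thm:lower}. In case (i) we use Lemma \ref{lem:basic} with $K=1$, and
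in case (ii) we use Theorem \ref{thm:general}. Lemma \ref{lem:net} gives $2m$-test sets of size at most $(md)^C$
and $(mD_1)^C$, respectively. Here $mD_1\leq(2+d/\log m)^{2\log m}$. The upper bounds now follow from Theorem
\ref{thm:tt} with $\xi=\mu$ and $d'=d$, and from Lemma \ref{lem:extract}. The last statement is Lemma
\ref{lem:cos}.
\end{proof}

Case (i) is known in essence \cite{km,civ} and is included for completeness. In case (ii), the complexity with
polynomial amplification is $d^{\Theta(\log m)}$ as $d\to\infty$ with $d\geq(\log m)^2$. For general $\U$ we have
not determined the constant in this exponent.

\begin{rem}
The exponents $C$ produced by our proofs are large, so Theorems \ref{thm:main} and \ref{thm:largeN} are complexity
bounds rather than practical methods. Furthermore, the lower bounds concern the entries of the discrete transform,
with the same noise level for all entries in the orthogonal normalization. They make no statement about Chebyshev
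expansions that may be evaluated at arbitrary points.
\end{rem}

\end{document}
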